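# The Exact Limit of Concatenated Linear Coding for the Two-User Gaussian Broadcast Channel with Noisy Feedback at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concatenating a linear feedback code with an open-loop code is known to enlarge the rate region of the additive white Gaussian noise broadcast channel (AWGN-BC) with noisy output feedback. This paper asks for the largest sum-rate of such a design, over linear inner codes of every length and over all open-loop outer codes. Two users and independent noises are assumed. For arbitrary forward and feedback noise variances, an explicit upper bound is derived and its gap is shown to vanish as the power grows. For the symmetric channel, the largest sum-rate is determined exactly at every power above a finite threshold, which depends on the feedback noise and is not computed. It is approached by staggering and rotating copies of a length-two inner code, with a dirty paper outer code. Lastly, the high-SNR result is applied to the channel with a single noisy feedback link. The upper bounds concern linear use of the feedback only.

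## I. Introduction

Linear processing has been the main way to use output feedback over Gaussian channels since the work of Schalkwijk and Kailath [1]. For the AWGN-BC with noiseless feedback, it enlarges the capacity region [2]–[4], and its two-user limits are known. Belhadj Amor, Steinberg and Wigger [5] found the linear-feedback capacity region by duality with the multiple-access channel. Gastpar, Lapidoth, Steinberg and Wigger [6] showed that linear schemes approach the full-cooperation bound at high signal-to-noise ratio (SNR).

When the feedback is noisy, a linear scheme that carries one message point per user achieves no positive rate. Ahmad, Chance and Love [7] therefore used it as an inner code under an open-loop outer code, following the point-to-point design of [8]. A related construction for the multiple-access channel appears in [9]. The design of [7] recovers the noiseless-feedback rates as the feedback noise vanishes, but the noise has to be very small. For two users at an SNR of 10, the optimized code of [7] shows a gain at feedback noise variance $10^{-5}$ and none at $10^{-4}$.

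Gains at larger noise levels were obtained in [10] by block-Markov coding. Ravi, Pillai, Prabhakaran and Wigger [11] characterized when noisy feedback enlarges the two-user capacity region, using a linear inner code of length two. Improved short linear codes are given in [12], and optimal linear codes for the point-to-point channel with noisy feedback are treated in [13]. These works do not determine the best sum-rate of concatenated linear coding over the AWGN-BC with noisy feedback. That optimization is nonconvex and ranges over matrices of unbounded size.

We denote this sum-rate by $C_{\rm lin}(P)$. For two users with independent noises, the contributions are the following:

- For all forward noise variances and all positive feedback noise variances, we find an explicit $\Gamma^*$ with $C_{\rm lin}(P)=\frac12\log(P/\Gamma^*)+o(1)$ as $P\to\infty$. The converse holds at every power. It also decides exactly when linear inner codes can beat the no-feedback sum-capacity.
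- For the symmetric channel, we determine $C_{\rm lin}(P)$ in parametric closed form for all $P$ above a finite threshold that depends on the feedback noise. The converse covers inner codes of every length.
- For the symmetric channel, we give upper and lower bounds at every power. At an SNR of 10, with feedback noise as strong as the forward noise, they differ by about $0.0003$ bit.
- With one feedback link and equal forward noise variances, we show that the high-SNR gain is half a Chernoff information.

Section II describes the channel and the coding framework. Section III removes one of the two feedback matrices from the problem. Section IV treats high SNR, Section V the symmetric channel, and Section VI the channel with one link. Section VII concludes the paper.

## II. General Framework for Linear Feedback Coding

### A. Channel Setup

Receiver $k\in\{1,2\}$ wants its own independent message and observes
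$$y_k[\ell]=x[\ell]+z_k[\ell].$$
After channel use $\ell$, the transmitter observes $y_k[\ell]+n_k[\ell]$, or equivalently $z_k[\ell]+n_k[\ell]$. All noises are independent, white, zero-mean and Gaussian, with variances $\sigma_{z_k}^2>0$ and $\sigma_{n_k}^2\in(0,\infty]$. An infinite variance means that the link is absent, and at least one link is present. The expected average power is at most $P$. Logarithms are natural.

Let
$$q_k=\frac{\sigma_{z_k}^4}{\sigma_{z_k}^2+\sigma_{n_k}^2},\qquad v_k=\sigma_{z_k}^2-q_k>0 .$$
Let $\hat z_k$ be $z_k+n_k$ scaled to unit variance. Then $z_k$ is $\sqrt{q_k}\,\hat z_k$ plus an independent noise of variance $v_k$.

### B. Linear Feedback Coding Framework

A linear inner code of length $L$ sends
$$\mathbf x=\mathbf u+F_1\hat{\mathbf z}_1+F_2\hat{\mathbf z}_2 ,$$
where $F_1,F_2\in\mathbb R^{L\times L}$ are strictly lower triangular, and $F_k=0$ if link $k$ is absent. The vector $\mathbf u\in\mathbb R^L$ is a symbol of an arbitrary open-loop outer code. The outer decoder of receiver $k$ sees all of $\mathbf y_k$.

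The resulting superchannel is a Gaussian vector BC whose noise covariances are
$$N_k=v_kI+(F_k+\sqrt{q_k}I)(F_k+\sqrt{q_k}I)^T+F_jF_j^T,\qquad j\ne k .$$
The energy left for $\mathbf u$ is $LP-\|F_1\|_F^2-\|F_2\|_F^2$. We define $C_{\rm lin}(P)$ as the supremum, over $L,F_1,F_2$, of the sum-capacity of the superchannel divided by $L$.

This is the noisy-feedback version of the class in [5], [6]. It includes time sharing and all the schemes of [7], whose message points and linear combiners are particular choices of outer encoder and decoder.

**Lemma 1.** *$C_{\rm lin}(P)$ is the supremum of $\frac1{2L}\log\det(I+H_1+H_2)$ over $L,F_1,F_2$ and $H_1,H_2\succeq0$ such that*
$$\|F_1\|_F^2+\|F_2\|_F^2+\operatorname{tr}(H_1N_1)+\operatorname{tr}(H_2N_2)\le LP. \tag{1}$$

*Proof:* By [14], [15], a Gaussian vector BC with channel matrices $B_k$, identity noise covariances and energy $\mathcal P$ has sum-capacity
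$$\max\Big\{\tfrac12\log\det\Big(I+\sum_kB_k^TS_kB_k\Big):\ S_k\succeq0,\ \sum_k\operatorname{tr}S_k\le\mathcal P\Big\},$$
and dirty paper coding achieves it. Take $B_k=N_k^{-1/2}$ and $H_k=B_kS_kB_k$. ∎

### C. Matrix Tools

Write $\overline{\operatorname{tr}}=\frac1L\operatorname{tr}$. For $C\succeq0$, the arithmetic-geometric mean inequality gives
$$\overline{\operatorname{tr}}(A^TCA)\ge|\det A|^{2/L}(\det C)^{1/L}. \tag{2}$$
We also use two classical theorems.

- *Horn* [16], with a real construction in [17]: any $L$ positive numbers with product one are the singular values of a real lower triangular matrix with unit diagonal. We call such a matrix unit triangular.
- *Ostrowski* [18, Thm. 4.5.9]: let $S$ be symmetric with ordered eigenvalues $\lambda_i$, and let $I\preceq D\preceq dI$. Then the ordered eigenvalues of $D^{1/2}SD^{1/2}$ are $\theta_i\lambda_i$ with $\theta_i\in[1,d]$.

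In Ostrowski's theorem we may require $\prod_i\theta_i=\det D$. This is automatic for nonsingular $S$. For singular $S$, perturb $S$ and pass to a convergent subsequence.

## III. Concatenated Coding with Staggered Inner Codes

In this section, we separate the feedback into two components and optimize one of them completely. Let
$$d=\sqrt{q_1+q_2},\qquad c_1=\frac{q_1}{d},\qquad c_2=-\frac{q_2}{d},\qquad \rho=\frac{q_1q_2}{d^2},$$
so that $c_k^2+\rho=q_k$. Apply the rotation
$$F=\frac{\sqrt{q_1}F_1-\sqrt{q_2}F_2}{d},\qquad G=\frac{\sqrt{q_2}F_1+\sqrt{q_1}F_2}{d}.$$
Then $N_k=N_k'+(G+\sqrt\rho I)(G+\sqrt\rho I)^T$, where
$$N_k'=v_kI+(F+c_kI)(F+c_kI)^T .$$

Call $(F,H_1,H_2)$ a *core* if $F$ is strictly lower triangular and $H_1,H_2\succeq0$. With $H=I+H_1+H_2$, its rate and cost are
$$r=\frac1{2L}\log\det H,\qquad E=\overline{\operatorname{tr}}\,(FF^T+H_1N_1'+H_2N_2').$$
Since $\operatorname{tr}G=0$, constraint (1) becomes
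$$E+\overline{\operatorname{tr}}\big[(G+\sqrt\rho I)^TH(G+\sqrt\rho I)\big]-\rho\le P. \tag{3}$$

The proof of the next lemma adapts the space-time extension used for joint triangularization by Khina, Livni, Hitron and Erez [19]. Here the staggering keeps the feedback causal under a rotation.

**Lemma 2.** *$C_{\rm lin}(P)$ is the supremum of $r$ over all cores satisfying $E+\rho(e^{2r}-1)\le P$.*

*Proof:* The upper bound follows from (2) and (3), because $\det(G+\sqrt\rho I)=\rho^{L/2}$.

For the lower bound, fix a core with $r>0$. After shrinking $H_1,H_2$ slightly, we may assume $E+\rho(e^{2r}-1)<P$. Factor $H=T^TDT$, with $T$ unit triangular and $D$ diagonal. By Horn's theorem, there are an orthogonal $O$ and a unit triangular $T_0$ such that
$$O^TDO=e^{2r}T_0^TT_0 .$$

Take the direct sum of $m\ge L$ copies of the core. Place coordinate $i$ of copy $j$ in frame $i+j-1$. Order the coordinates by frame, and by $i$ within a frame. The copies of $F$ and of $T-I$ then map each frame into strictly later frames.

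All but $L(L-1)$ coordinates lie in full frames, which contain one coordinate of each index $i$. On a full frame, the direct sum of the copies of $D$ restricts to $D$.

Conjugate all matrices by the orthogonal matrix that equals $O$ on full frames and $I$ elsewhere. The new $F$ is still strictly lower triangular, and $r$ and $E$ are unchanged. The new $H$ factors as $\hat T^T\hat D\hat T$, with $\hat T$ unit triangular and $\hat D$ diagonal. The entries of $\hat D$ equal $e^{2r}$ on full frames and are entries of $D$ elsewhere.

Choose $G=\sqrt\rho\,(\hat T^{-1}-I)$. The left side of (3) is then $E+\rho(\overline{\operatorname{tr}}\hat D-1)$, which tends to $E+\rho(e^{2r}-1)$ as $m\to\infty$. If a link is absent, then $\rho=0$ and $G=0$, so that link is not used. ∎

## IV. Sum-Rate at High SNR

Since $c_1\ne c_2$, exactly one monic quadratic takes the value $-v_k$ at $c_k$ for both $k$. Its roots satisfy $\zeta_-<c_k<\zeta_+$. Let
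$$p_k^+=\frac{c_k-\zeta_-}{\zeta_+-\zeta_-},\qquad p_k^-=1-p_k^+ .$$
The distribution $p_k$ on $\{\zeta_+,\zeta_-\}$ has mean $c_k$ and variance $v_k$. Both noise covariances are therefore mixtures of the same two matrices:
$$N_k'=\sum_{s=\pm}p_k^s\,(F+\zeta_sI)(F+\zeta_sI)^T. \tag{4}$$
Define
$$\Gamma(\tau)=\rho+\sum_{s=\pm}\zeta_s^2\,(p_1^s)^\tau(p_2^s)^{1-\tau},\qquad \Gamma^*=\min_{0\le\tau\le1}\Gamma(\tau).$$
The function $\Gamma$ is convex, with $\Gamma(1)=\sigma_{z_1}^2$ and $\Gamma(0)=\sigma_{z_2}^2$.

**Theorem 1.** *Label the two users so that $\sigma_{z_1}^2\le\sigma_{z_2}^2$. For every $P>0$,*
$$C_{\rm lin}(P)\le\frac12\log\frac{P+\sigma_{z_1}^2}{\Gamma^*}. \tag{5}$$
*With the noise variances fixed, the difference between the two sides tends to zero as $P\to\infty$.*

*Proof:* Fix a core. Since $\overline{\operatorname{tr}}N_1'=\overline{\operatorname{tr}}(FF^T)+c_1^2+v_1$, (4) gives
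$$E+c_1^2+v_1=\sum_s\overline{\operatorname{tr}}\big[(F+\zeta_sI)^TC_s(F+\zeta_sI)\big],\qquad C_s=p_1^s(I+H_1)+p_2^sH_2 .$$
Let $t_i\in[0,1]$ be the eigenvalues of $H^{-1/2}(I+H_1)H^{-1/2}$, and let $\tau$ be their average. Then
$$(\det C_s)^{1/L}=e^{2r}\prod_i\big(t_ip_1^s+(1-t_i)p_2^s\big)^{1/L}\ge e^{2r}(p_1^s)^\tau(p_2^s)^{1-\tau}.$$
Also $\det(F+\zeta_sI)=\zeta_s^L$. Hence (2) yields
$$E+c_1^2+v_1\ge e^{2r}\big(\Gamma(\tau)-\rho\big).$$
Since $c_1^2+v_1+\rho=\sigma_{z_1}^2$, Lemma 2 gives (5).

We turn to achievability. If $\zeta_+\zeta_-=0$, then $\Gamma$ is monotone, so $\Gamma^*=\sigma_{z_1}^2$ and (5) is attained without feedback. Otherwise, fix a rational $\tau=j/L$. Put
$$a_k=p_k^-/p_k^+,\qquad \bar a=a_1^\tau a_2^{1-\tau}.$$
By Horn's theorem, there are a unit triangular $T$ and complementary orthogonal projections $\Pi_1,\Pi_2$, of ranks $j$ and $L-j$, such that
$$a_1\Pi_1+a_2\Pi_2=\bar a\,(TT^T)^{-1}.$$
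Let
$$F=\zeta_+\zeta_-(I-T)(\zeta_-T-\zeta_+I)^{-1},\qquad A=I+F/\zeta_+ .$$
Then $F$ is strictly lower triangular, and $I+F/\zeta_-=AT$. For $\xi>0$, take
$$H_k=\frac{\xi}{p_k^+}\,A^{-T}\Pi_kA^{-1}.$$
By (4),
$$\overline{\operatorname{tr}}(H_1N_1'+H_2N_2')=\xi(\zeta_+^2+\bar a\zeta_-^2)=\big(\Gamma(\tau)-\rho\big)\det(H_1+H_2)^{1/L}.$$
The last factor is at most $e^{2r}$. Therefore
$$E+\rho(e^{2r}-1)\le\overline{\operatorname{tr}}(FF^T)+\Gamma(\tau)e^{2r}.$$
As $\xi$ varies, $r$ takes every positive value while $F$ stays fixed. Lemma 2 gives $C_{\rm lin}(P)\ge\frac12\log(P/\Gamma(\tau))-o(1)$. Let $\tau$ approach a minimizer of $\Gamma$. ∎

**Corollary 1.** *Let $\sigma_{z_1}^2\le\sigma_{z_2}^2$. Concatenated linear coding exceeds the no-feedback sum-capacity at some power if and only if*
$$\sum_{s=\pm}\zeta_s^2\,p_1^s\log\frac{p_1^s}{p_2^s}>0 .$$
*In that case it does so at all sufficiently large powers.*

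*Proof:* The sum is $\Gamma'(1)$. By convexity, it is positive exactly when $\Gamma^*<\sigma_{z_1}^2$. Apply Theorem 1. ∎

## V. Concatenated Coding for the Symmetric AWGN-BC with Noisy Feedback

In this section, $\sigma_{z_k}^2=1$ and $\sigma_{n_k}^2=\sigma_n^2\in(0,\infty)$ for both users. Put
$$\eta=\frac1{1+2\sigma_n^2},\qquad\epsilon=\sqrt\eta .$$
Then $\rho=\eta/(1+\eta)$, $\zeta_\pm=\pm(1+\eta)^{-1/2}$ and $p_1^\pm=p_2^\mp=(1\pm\epsilon)/2$. The function $\Gamma$ is minimized at $\tau=\frac12$, which gives
$$\Gamma^*=\frac{1+\sqrt{2\sigma_n^2(1+2\sigma_n^2)}}{2(1+\sigma_n^2)}. \tag{6}$$

We now work at finite power. Write $\hat F=\sqrt{1+\eta}\,F$ and
$$J=\overline{\operatorname{tr}}\big[H(I+\hat F\hat F^T)+\epsilon(H_1-H_2)(\hat F+\hat F^T)\big].$$
Then $E=(J-1)/(1+\eta)$, and the constraint in Lemma 2 becomes
$$J+\eta e^{2r}\le(1+\eta)(1+P). \tag{7}$$

### A. A Core of Length Two

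For $\alpha\in(0,1)$, define
$$\omega=\frac{\eta\alpha}{1+\eta-2\eta\alpha},\qquad R(\alpha)=\frac12\log\frac{\sqrt{1+\alpha\omega}}{1-\alpha},$$
$$P(\alpha)=\frac1{1+\eta}\left[\frac{1+\eta\sqrt{1+\alpha\omega}}{1-\alpha}-\frac{\eta\alpha\omega}{2}\right]-1 .$$
The function $P(\alpha)$ is continuous, and it tends to $0$ and $\infty$ at the two ends of the interval. We also use
$$h_2=\frac1{1-\alpha},\quad h_1=(1+\alpha\omega)h_2,\quad s_i=h_i-1,\quad\delta=1-\eta\alpha,\quad\lambda=\delta h_1 .$$
Direct substitution gives
$$s_1=\alpha(1+\omega)h_2,\qquad h_2=\lambda+\eta\alpha(1+\omega),\qquad\omega(\eta+\delta h_2)=\eta\alpha h_2 . \tag{8}$$

**Lemma 3.** *$C_{\rm lin}(P(\alpha))\ge R(\alpha)$ for every $\alpha\in(0,1)$.*

*Proof:* Take $L=2$ and
$$\hat F=\begin{bmatrix}0&0\\-\epsilon\sqrt{s_1s_2}/h_2&0\end{bmatrix},\qquad H_{1,2}=\frac12\begin{bmatrix}s_1&\pm\sqrt{s_1s_2}\\ \pm\sqrt{s_1s_2}&s_2\end{bmatrix}.$$
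Then $H=\operatorname{diag}(h_1,h_2)$, so $r=R(\alpha)$. By (8), $J$ equals
$$J_\alpha=\tfrac12(h_1+h_2-\eta\alpha s_1)=h_2-\tfrac12\eta\alpha\omega .$$
Thus (7) holds with equality at $P=P(\alpha)$. ∎

**Remark 1.** A length-two inner code that sends the feedback in its second slot is already used in [11]. With its feedback coefficients optimized, that scheme has high-SNR sum-rate $\frac12\log\big(P/(1-q_1/4)\big)+o(1)$. The constant $1-q_1/4$ is strictly larger than (6). As $\sigma_n^2\to0$, the two constants tend to $3/4$ and $1/2$.

### B. Optimality Above a Power Threshold

The converse needs two lemmas. The first turns causality into a relation between two spectra.

Let $\Phi$ be strictly lower triangular, and put
$$Q=\Phi\Phi^T,\qquad M=I+Q,\qquad S=M^{-1/2}(\Phi+\Phi^T)M^{-1/2}.$$
Let $g(\kappa)=-\frac12\log(1-\kappa^2)$ and $\kappa_0=\sqrt{\omega/(1+\omega)}$. For $0<a\le1$, define
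$$D_a=M(I+aQ)^{-1},\qquad\Lambda(a)=\overline{\operatorname{tr}}\log(I+aQ)-\tfrac12\log(1+a\omega).$$
Note that $I\preceq D_a\preceq I/a$.

**Lemma 4.** *The eigenvalues of $|S|$ lie in $[0,1)$, and $\Lambda(1)=\overline{\operatorname{tr}}\,g(|S|)-g(\kappa_0)$. For $0<a<1$,*
$$\Lambda(a)\ge\frac{a\omega}{1+a\omega}\big[\Lambda(1)+\overline{\operatorname{tr}}\,\psi(|S|)\big],\qquad\psi(\kappa)=\max\Big\{\log\frac\kappa{\kappa_0},\ \log a-\frac12\Big\}.$$

*Proof:* Let $S_a=\sqrt a\,D_a^{1/2}SD_a^{1/2}$. Then
$$(I+aQ)^{1/2}(I\pm S_a)(I+aQ)^{1/2}=(I\pm\sqrt a\Phi)(I\pm\sqrt a\Phi)^T .$$
The right side is positive definite with determinant one. Hence $|S_a|\prec I$ and
$$\overline{\operatorname{tr}}\log(I+aQ)=\overline{\operatorname{tr}}\,g(|S_a|).$$
Taking $a=1$ proves the first two claims.

Let $\kappa_i$ be the eigenvalues of $|S|$. By Ostrowski's theorem, those of $|S_a|$ are $\sqrt a\,\theta_i\kappa_i$, where $1\le\theta_i\le1/a$ and $\prod_i\theta_i=\det D_a$. Put $\nu=a\omega$ and $\theta_0=\sqrt{(1+\omega)/(1+\nu)}$. Then
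$$\frac1L\sum_i\log\frac{\theta_i}{\theta_0}=\Lambda(1)-\Lambda(a).$$

The function $g(\kappa)$ is convex in $\log\kappa$. At $\kappa=\sqrt a\,\theta_0\kappa_0$, its value is $\frac12\log(1+\nu)$ and its slope in $\log\kappa$ is $\nu$. Therefore
$$g(\sqrt a\,\theta_i\kappa_i)-\tfrac12\log(1+\nu)-\nu\log\frac{\theta_i}{\theta_0}\ge\nu\log\frac{\kappa_i}{\kappa_0}.$$
The left side is also at least $\nu(\log a-\frac12)$, since $g\ge0$ and $\theta_i/\theta_0\le1/a$. It is thus at least $\nu\psi(\kappa_i)$. Averaging over $i$ gives
$$\Lambda(a)-\nu\big(\Lambda(1)-\Lambda(a)\big)\ge\nu\,\overline{\operatorname{tr}}\,\psi(|S|),$$
which is the claim. ∎

The second lemma is scalar. It supplies a penalty that vanishes at $0$ and $\omega$, which will be the eigenvalues of $Q$ for the core of Lemma 3. Let
$$w(x)=\frac{\alpha x(x-\omega)}{1+\alpha x}.$$

**Lemma 5.** *There is a constant $C$, depending only on $\eta$, such that the following holds for all $\alpha$ close enough to one. There are $a\in[1/C,1)$, $\mu\in(0,C]$ and $\mu_1$ with $|\mu_1-\lambda|\le C$ for which*
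$$\varphi(x)=\eta\alpha x+\lambda\log(1+\alpha x)-\mu_1\log(1+x)-\mu\log(1+ax)$$
*satisfies $\varphi(\omega)=\varphi'(\omega)=0$ and*
$$\varphi(x)+w(x)y\ge-Cy^2\qquad\text{for all }x\ge0,\ y\ge-\eta\alpha/2. \tag{9}$$

*Proof:* Put $p=1/\alpha$. For $t\ge p$, let $x_1=x_1(t)\in(0,\omega)$ be the mean of the density on $[0,\omega]$ proportional to
$$\frac{x(\omega-x)}{(x+1)(x+p)(x+t)}.$$
By the intermediate value theorem, some $t>p$ satisfies
$$t-p=\frac{\eta(p+\omega)(p+x_1(t))}{\lambda(p-1)}. \tag{10}$$
As $\alpha\to1$, we have $\omega\to\eta/(1-\eta)$ and $\lambda(p-1)\to1$. So $t-p$ stays in a compact subset of $(0,\infty)$. Consequently $x_1$ stays away from $0$ and $\omega$.

Define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(x)=\eta\alpha\,\frac{x(x-\omega)(x-x_1)}{(x+1)(x+p)(x+t)}. \tag{11}$$
By (10), the residue of $\varphi'$ at $-p$ is $\lambda$. Its residue at $-t$ is $-\mu$, where
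$$\mu=\frac{\eta\alpha\,t(t+\omega)(t+x_1)}{(t-1)(t-p)}$$
is positive and bounded. Call its residue at $-1$ by $-\mu_1$. The three residues sum to $-\eta\alpha(\omega+x_1+1+p+t)$, so $\mu_1-\lambda$ is bounded.

Thus $\varphi$ has the stated form with $a=1/t$. The choice of $x_1$ gives $\varphi(\omega)=0$, and (11) gives $\varphi'(\omega)=0$.

It remains to prove (9). By (11), $\varphi\ge0$ on $[0,\infty)$, and $\varphi'(x)\to\eta\alpha$ as $x\to\infty$, uniformly in $\alpha$. So there is a fixed $x_*>\omega$ beyond which $\varphi(x)\ge\eta\alpha x/2$. Beyond $x_*$ we also have $0\le w(x)\le x$, so the left side of (9) is nonnegative there.

On $[0,x_*]$, integrate (11) from $0$ when $x\le x_1$, and from $\omega$ when $x\ge x_1$. This gives
$$\varphi(x)\ge c\,x^2(x-\omega)^2\ge c\,w(x)^2$$
for some $c>0$ independent of $\alpha$. Hence $\varphi(x)+w(x)y\ge-y^2/(4c)$. ∎

**Theorem 2.** *For the symmetric two-user channel and every $\sigma_n^2\in(0,\infty)$, there is $\alpha_0<1$, depending on $\sigma_n^2$, such that*
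$$C_{\rm lin}(P(\alpha))=R(\alpha)\qquad\text{for all }\alpha\in[\alpha_0,1).$$
*This determines $C_{\rm lin}(P)$ for every $P\ge P(\alpha_0)$.*

*Proof:* We show that, for $\alpha$ close to one, every core of every length satisfies
$$\mathcal E:=(J-2\lambda r)-\big(J_\alpha-2\lambda R(\alpha)\big)\ge0 .$$
Then $r>R(\alpha)$ forces $J>J_\alpha$, which violates (7) at $P=P(\alpha)$. Lemmas 2 and 3 then finish the proof.

*Step 1: Removing $H_1$ and $H_2$.* Put $\beta=\alpha(1+\eta-\eta\alpha)$ and $b=\sqrt{\eta\beta}$. Then
$$b\kappa_0=\eta\alpha,\qquad\beta-\eta\alpha=\alpha\delta .$$
Take $\Phi=\hat F/\sqrt\beta$, so that
$$\hat F\hat F^T=\beta Q,\qquad\epsilon(\hat F+\hat F^T)=bM^{1/2}SM^{1/2}.$$
Define
$$y(\kappa)=b\big(\max\{\kappa,\kappa_0/2\}-\kappa_0\big),\qquad Y=y(|S|),\qquad X=M^{1/2}(\eta\alpha I+Y)M^{1/2}.$$
Since $\eta\alpha I+Y\succeq b|S|$, we have $X\succeq\pm\epsilon(\hat F+\hat F^T)$. Because $H_1,H_2\succeq0$, it follows that
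$$J\ge\overline{\operatorname{tr}}(HN)+\overline{\operatorname{tr}}X,$$
where
$$N=I+\beta Q-X=\delta(I+\alpha Q)-M^{1/2}YM^{1/2}.$$

For $\alpha$ near one we have $\eta<\beta$, and hence $Y\preceq(b-\eta\alpha)I\prec\alpha\delta I$. Since $\alpha M\preceq I+\alpha Q$, this gives $N\succ0$. Apply $t-\lambda\log t\ge\lambda-\lambda\log\lambda$ to the eigenvalues of $HN$ to obtain
$$J-2\lambda r\ge\lambda-\lambda\log\lambda+\lambda\,\overline{\operatorname{tr}}\log N+\overline{\operatorname{tr}}X. \tag{12}$$

*Step 2: Expanding the determinant.* Let $f(t)=-\log(1-t)-t$ for $t<1$. On each side of zero, $f$ increases with $|t|$. Ostrowski's theorem, applied to $D_\alpha^{1/2}YD_\alpha^{1/2}$, therefore gives
$$\overline{\operatorname{tr}}\log N\ge\log\delta+\overline{\operatorname{tr}}\log(I+\alpha Q)-\frac{\overline{\operatorname{tr}}(D_\alpha Y)}{\delta}-\overline{\operatorname{tr}}f\Big(\frac Y{\alpha\delta}\Big).$$
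We also have
$$\overline{\operatorname{tr}}X=\eta\alpha(1+\overline{\operatorname{tr}}Q)+\overline{\operatorname{tr}}(MY).$$
By (8),
$$h_1D_\alpha-M=s_1I-w(Q),\qquad J_\alpha=\lambda+\eta\alpha(1+\omega/2).$$
Substituting into (12), and using $2R(\alpha)=\log h_1-\frac12\log(1+\alpha\omega)$, gives
$$\mathcal E\ge\lambda\Lambda(\alpha)+\eta\alpha\Big(\overline{\operatorname{tr}}Q-\frac\omega2\Big)+\overline{\operatorname{tr}}\big(w(Q)Y\big)-s_1\overline{\operatorname{tr}}Y-\lambda\,\overline{\operatorname{tr}}f\Big(\frac Y{\alpha\delta}\Big). \tag{13}$$

*Step 3: Reduction to a scalar inequality.* Take $\varphi$ from Lemma 5. Since $\varphi(\omega)=0$, the first two terms of (13) sum to
$$\overline{\operatorname{tr}}\,\varphi(Q)+\mu_1\Lambda(1)+\mu\Lambda(a).$$
The squared inner products between orthonormal eigenbases of $Q$ and $Y$ form a doubly stochastic matrix. Also $Y\succeq-\frac12\eta\alpha I$. Averaging (9) with these weights gives
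$$\overline{\operatorname{tr}}\,\varphi(Q)+\overline{\operatorname{tr}}\big(w(Q)Y\big)\ge-C\,\overline{\operatorname{tr}}Y^2 .$$
Put $\mu_2=\mu a\omega/(1+a\omega)$. Lemma 4 now yields $\mathcal E\ge\overline{\operatorname{tr}}\,\Xi(|S|)$, where
$$\Xi(\kappa)=(\mu_1+\mu_2)\big[g(\kappa)-g(\kappa_0)\big]+\mu_2\psi(\kappa)-s_1y(\kappa)-\lambda f\Big(\frac{y(\kappa)}{\alpha\delta}\Big)-Cy(\kappa)^2 .$$
This function depends neither on the core nor on its length.

*Step 4: Nonnegativity of $\Xi$.* We have $\Xi(\kappa_0)=0$. Since $\kappa_0g'(\kappa_0)=\omega$,
$$\kappa_0\Xi'(\kappa_0)=\mu_1\omega+\mu_2(1+\omega)-\eta\alpha s_1 .$$
Multiplying $\varphi'(\omega)=0$ by $\omega(1+\omega)$ and using (8) gives
$$\mu_1\omega+\mu_2(1+\omega)=\alpha\omega(1+\omega)(\eta+\delta h_2)=\eta\alpha s_1 .$$
Hence $\Xi'(\kappa_0)=0$.

Now let $\alpha\to1$. Then $\lambda\to\infty$, while $\mu_1-\lambda$, $\mu_2$ and $\psi$ remain bounded. Moreover, $b,\kappa_0\to\epsilon$ and $s_1/\lambda\to1/(1-\eta)$. Thus $\Xi/\lambda$ converges to
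$$\Xi_\infty(\kappa)=\log\frac{1-\epsilon\max\{\kappa,\epsilon/2\}}{\sqrt{(1-\kappa^2)(1-\eta)}} .$$
The convergence is uniform on compact subsets of $[0,1)$. It holds in $C^2$ on a fixed neighborhood of $\epsilon$, where both maxima in $y$ and $\psi$ are attained by their first arguments.

The limit is positive for $\kappa\ne\epsilon$, because
$$(1-\epsilon\kappa)^2-(1-\kappa^2)(1-\eta)=(\kappa-\epsilon)^2\qquad\text{and}\qquad1-\eta/2>\sqrt{1-\eta}.$$
It also satisfies $\Xi_\infty''(\epsilon)=(1-\eta)^{-2}>0$. For $\alpha$ close to one, we conclude as follows.

- On a fixed neighborhood of $\epsilon$, the function $\Xi$ is convex and has a double zero at $\kappa_0$, so it is nonnegative.
- On a fixed neighborhood of $1$, it is positive. There $g\to\infty$, the coefficient $(\mu_1+\mu_2)/\lambda$ tends to one, and all other terms of $\Xi/\lambda$ are uniformly bounded. For the term in $f$, note that $y(1)/(\alpha\delta)\to\epsilon/(1+\epsilon)<1$.
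- On the remaining compact set, it is positive by uniform convergence.

Therefore $\Xi\ge0$ on $[0,1)$, and $\mathcal E\ge0$. ∎

### C. Sum-Rate Versus Feedback Noise Level

The proof above does not give a numerical value for $\alpha_0$. The following bound controls the loss of Lemma 3 at any given power. Let
$$\chi(t)=\tfrac12\log\big(e^{2t}-\eta(e^t-1)^2\big),\qquad t\ge0,$$
and let $\breve\chi$ be its greatest convex minorant on $[0,\infty)$.

**Theorem 3.** *For the symmetric two-user channel and every $P>0$, the sum-rate $R=C_{\rm lin}(P)$ satisfies*
$$\eta e^{2R}+e^{\breve\chi(2R)}\le(1+\eta)(1+P).$$

*Proof:* Fix a core, and let $H_\pm=H\pm\epsilon(H_1-H_2)$. By (2),
$$J=\frac12\sum_\pm\overline{\operatorname{tr}}\big[(I\pm\hat F)^TH_\pm(I\pm\hat F)\big]\ge(\det H_+\det H_-)^{1/(2L)} .$$
With $A=I+(1-\epsilon)(H_1+H_2)$, we have $H_+=A+2\epsilon H_1$ and $H_-=A+2\epsilon H_2$. For $B\succeq0$, the ratio $\det(A+B)/\det A$ is nonincreasing in $A\succ0$. Therefore
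$$\det H_+\det H_-\ge\det A\,\det\big(A+2\epsilon(H_1+H_2)\big)=\det\big(H^2-\eta(H-I)^2\big).$$
By Jensen's inequality,
$$\log J\ge\overline{\operatorname{tr}}\,\chi(\log H)\ge\breve\chi(2r).$$
Combine this with (7) and Lemma 2. ∎

The table evaluates both bounds, in bits, at $P=10$, the operating point studied in [7]. The no-feedback sum-capacity there is $1.7297$ bits. The linear-feedback sum-capacity with noiseless feedback is $2.0482$ bits [5].

| $\sigma_n^2$ | $10$ | $1$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ |
|---|---|---|---|---|---|
| Lower bound (Lemma 3) | 1.7436 | 1.8171 | 1.9365 | 1.9780 | 1.9835 |
| Upper bound (Theorem 3) | 1.7436 | 1.8174 | 1.9463 | 2.0102 | 2.0367 |

At $\sigma_n^2=10^{-3}$, the optimized code of [7] does not use the feedback. Lemma 3 obtains about 80% of the noiseless linear-feedback gain at that noise level.

**Remark 2.** Theorem 2 does not extend to all powers and noise levels. At $P=10$, the rate of Lemma 3 tends to about $1.984$ bits as $\sigma_n^2\to0$. By [7, Thm. 2], longer inner codes approach $2.048$ bits in that limit.

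## VI. Concatenated Coding for the Two-User AWGN-BC with One Noisy Feedback Link

In [7], the scheme of Bhaskaran [20] is adapted to a single link with sufficiently small feedback noise. Theorem 1 gives the best high-SNR sum-rate of linear inner codes on this channel at every noise level. We write it out for equal forward noise variances.

**Corollary 2.** *Let $\sigma_{z_1}^2=\sigma_{z_2}^2=1$, $\sigma_{n_1}^2=\sigma_n^2\in(0,\infty)$ and $\sigma_{n_2}^2=\infty$. Put $q=1/(1+\sigma_n^2)$. Then $C_{\rm lin}(P)=\frac12\log(P/\Gamma^*)+o(1)$ as $P\to\infty$, where*
$$\Gamma^*=\min_{0\le\tau\le1}\frac{(1+\sqrt q)^\tau+(1-\sqrt q)^\tau}{2}.$$
*As $\sigma_n^2\to0$,*
$$\Gamma^*-\frac12\sim\frac{\log2}{2}\cdot\frac{\log\log\sigma_n^{-2}}{\log\sigma_n^{-2}} .$$

*Proof:* Here $\rho=0$, $c_1=\sqrt q$, $c_2=0$ and $\zeta_\pm=\pm1$. Hence $p_1^\pm=(1\pm\sqrt q)/2$ and $p_2^\pm=1/2$, and Theorem 1 gives the formula.

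Put $a=\log(1+\sqrt q)$ and $b=-\log(1-\sqrt q)$. The minimizer is $\tau=\log(b/a)/(a+b)$, and
$$\Gamma^*=\tfrac12e^{a\tau}(1+a/b).$$
The last claim follows from $a\to\log2$ and $b\sim\log\sigma_n^{-2}$. ∎

The quantity $-\log\Gamma^*$ is the Chernoff information between Bernoulli distributions with parameters $1/2$ and $(1+\sqrt q)/2$.

One link and two links give the same 3 dB gain in the limit of clean feedback, but they approach it at very different speeds. With two links, (6) gives $\Gamma^*-\frac12\sim\sigma_n/\sqrt2$. At $\sigma_n^2=10^{-6}$, the best high-SNR power gain of a linear inner code is $3.0$ dB with two links and $2.2$ dB with one.

## VII. Conclusion

We have determined how far the sum-rate of concatenated linear coding can be raised on the two-user AWGN-BC with independent noises and noisy output feedback. The high-SNR limit is explicit for all noise variances. On the symmetric channel, above a finite power threshold, no linear inner code of any length improves on staggered copies of a length-two core.

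The codes given here use a dirty paper outer code, while the upper bounds hold for every open-loop outer code. The value of the threshold, the exact sum-rate below it, and the case of three or more users are not settled here.
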